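# Online likelihood-ratio estimation with near-optimal balance for every class of test functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated likelihood-ratio is often used as a weight that should make a sample from $p$ match a sample from $q$. Offline methods can match the two samples much better than the true ratio does, because they choose the weights after seeing all the data. We determine, up to logarithmic factors, how much of this advantage survives when pairs $(x_t\sim p,\ x'_t\sim q)$ arrive over time and each weight is final once assigned. Our estimator applies to every bounded class of test functions. It needs no horizon and no smoothness of the ratio, and it keeps the accuracy of a given pilot estimator. For every pair with ratio bounded above and below, it matches the best online rule that knows $p$ and $q$, and this optimum is the running maximum of the offline optimum. For Hölder and Sobolev test functions of order $d/2<s<d$, we obtain the trade-off between accuracy and balance up to constants.

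## 1 Introduction

In Transfer Learning and in observational studies, the likelihood-ratio reweights one sample so that it can stand in for another. The quality of the weights is measured by their *imbalance*: the largest difference between the two sample averages over a class of test functions.

De la Concha, Vayatis and Kalogeratos [1] introduced online likelihood-ratio estimation (OLRE) and bounded its error when the ratio is smooth. Such a bound does not make the weights balanced. Even the true ratio leaves an average imbalance of order at least $T^{-1/2}$ after $T$ pairs. Offline methods such as kernel mean matching (KMM) [3] can do much better, without any smoothness of the ratio, by adapting to the fluctuations of the sample.

An online estimator must be fixed before the observation it weights arrives, so it seems unable to imitate them. We show that it can, and we identify what it loses.

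***Contribution.*** We construct an online estimator with the following properties.

- It works for every bounded test class and every bounded ratio. For the relative ratio with $\alpha>0$, it works for all $p$ and $q$.
- It balances the samples at all times and preserves the accuracy of a pilot, such as OLRE, up to a constant (Theorem 1).
- For the ordinary ratio, it is optimal up to logarithms for each class and each pair with ratio bounded above and below. The best cumulative imbalance available online at time $T$ is the largest offline optimum over sample sizes $m\le T$ (Theorem 2).
- For Matérn kernels of order $d/2<s<d$, it attains the optimal average imbalance $T^{-s/d}$. For the Gaussian kernel it attains $T^{-1}\log^4T$ (Theorem 3). Both results hold on the cube, and the ratio may be too rough to be estimated at any rate.

The construction uses three earlier ideas.

- Leave-one-out predictors are averaged over prefixes and analyzed by a forward and a reversed martingale, as Aden-Ali et al. [17] did for scalar losses.
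- Bounded multiplicative systems are compared with random signs, following Jakubowski and Kwapień [18]. This lets us control both martingales in an arbitrary norm.
- Time is organized in a binary tree, as in continual counting [19].

## 2 Problem statement and background

### 2.1 Likelihood-ratio estimation

Let $P,Q$ be probability measures on $\mathcal X\subset\mathbb R^d$ with densities $p,q$. For a signed measure $\nu$, write $\nu(g)=\int g\,d\nu$, and let $h\nu$ be the measure with density $h$ with respect to $\nu$. Write $\operatorname{rms}Z=(\mathbb EZ^2)^{1/2}$.

***Relative likelihood-ratio.*** For $0\le\alpha<1$, put $\mu=(1-\alpha)P+\alpha Q$ and $r=dQ/d\mu$, as in [1, 2]. The $t$-th pair defines the measure $\hat\mu_t=(1-\alpha)\delta_{x_t}+\alpha\delta_{x'_t}$. Drawing $z_t$ from $\hat\mu_t$ with an independent coin gives an iid sequence from $\mu$.

***Accuracy and imbalance.*** An online estimator is a sequence of functions $f_t$, each determined before the $t$-th pair arrives. Its accuracy is measured by $\mu((f_t-r)^2)$, which is twice its excess Pearson risk. For a symmetric class $\mathcal G$, define

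$$
S_T=\sum_{t\le T}\big(\delta_{x'_t}-f_t\hat\mu_t\big),\qquad \|\nu\|=\sup_{g\in\mathcal G}\nu(g),\qquad \Delta_T=\operatorname{rms}\|S_T\| .
$$

For $\alpha=0$ we have $S_T(g)=\sum_t g(x'_t)-\sum_t f_t(x_t)g(x_t)$. If $\mathcal G$ is the unit ball of a Reproducing Kernel Hilbert Space (RKHS), then $\|S_T\|/T$ is the maximum mean discrepancy that KMM minimizes.

### 2.2 Notions for balancing

***Corrections.*** Fix $0<\varepsilon\le A$. For a probability measure $\nu$, let

$$
\mathcal A(\nu)=\{h:\ |h|\le A,\ \nu(h^2)\le\varepsilon^2\},\qquad \psi_\nu(g)=\max_{h\in\mathcal A(\nu)}\nu(hg).
$$

Taking $h=\varepsilon\operatorname{sign}g$ shows that $\psi_\nu(g)\ge\varepsilon\nu(|g|)$. The set $\mathcal A(\nu)$ is weakly compact in $L^2(\nu)$. For convex $\mathcal G$, a signed measure $X$ and $u\ge0$, the minimax theorem therefore gives

$$
\min_{h\in u\mathcal A(\nu)}\|X-h\nu\|=\sup_{g\in\mathcal G}\,[X(g)-u\psi_\nu(g)].\tag{1}
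$$

For $\nu=\mu$, we denote this quantity by $\Gamma_u(X)$.

***Residual complexity.*** Let $N_m=\sum_{i\le m}\sigma_i\delta_{z_i}$, where the $\sigma_i$ are independent fair signs. Define

$$
D_m(\theta,\varepsilon)=\operatorname{rms}\Gamma_{\theta m}(N_m).
$$

This is the sampling noise of $m$ observations that remains after the best correction in $\theta\mathcal A(\mu)$ is applied for $m$ steps. It is a variant of the offset Rademacher complexity [20], and it is nonincreasing in $\theta$ and $\varepsilon$.

## 3 Online estimation by delayed corrections

### 3.1 From a measure to a weight function

The basic step takes a finitely supported signed measure $X$ and builds a function that reproduces $X$ on future observations. Fix $\delta\in(0,1]$.

***The procedure*** $\mathrm{Fit}(X,\theta;z_1,\dots,z_{2m})$. For an empirical measure $\nu$, let $w[\nu]$ minimize $\|X/m-w\nu\|$ over $w\in(1+\delta)\theta\mathcal A(\nu)$. Break ties by the smallest $\nu(w^2)$.

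Let $\nu_i$ be the empirical measure of $z_1,\dots,z_i$, and let $\nu_i^z$ be the same measure with $z_i$ replaced by $z$. Put $h_i(z)=w[\nu_i^z](z)$ and return

$$
h=\frac1m\sum_{i=m+1}^{2m}h_i,\qquad Y=\sum_{i=m+1}^{2m}w[\nu_i]\,\nu_i .
$$

Applying $h$ for $m$ steps has mean effect $mh\mu$, which is unknown. The measure $Y$ is known, and Lemma 3 shows that it differs from $mh\mu$ only by sampling noise.

### 3.2 The online scheme

Time is divided into epochs $(n,2n]$ with $n=2^J\ge4$. Each epoch has a pilot estimate $\tilde f_n$, a radius $\varepsilon=\varepsilon_n$, and a local time $\tau=t-n$.

Consider a dyadic interval $I=(a,a+m]\subset(0,n]$, and let $I^+$ be the dyadic interval of length $2m$ containing it. A correction for $I$ is fitted on the $2m$ observations that follow $I$. It is applied during $W(I)=(a+3m,a+4m]$. It is withdrawn during $W(I^+)$, when a correction fitted on more data replaces it. The schedule and the budgets are

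$$
\omega_I(\tau)=\mathbb 1\{\tau\in W(I)\}-\tfrac12\mathbb 1\{\tau\in W(I^+)\},\qquad
\theta_j=\frac\delta3\Big(\frac1{J+1}+\frac1{(J+1-j)^2}\Big).
$$

Note that $\sum_{j=0}^J\theta_j\le\delta$.

> **Algorithm 1: Balanced online likelihood-ratio estimation**
>
> Let $f_1,\dots,f_4$ be any fixed functions with values in $[0,M]$, where $M$ bounds $r$. For $n=4,8,\dots$, put $m_*=n/4$ and proceed as follows.
>
> 1. Set $X_*=\sum_{n/4<t\le n/2}(\delta_{x'_t}-\tilde f_n\hat\mu_t)$ and $(h_*,Y_*)=\mathrm{Fit}(X_*,1+\delta;z_{n/2+1},\dots,z_n)$.
> 2. For $\tau=1,\dots,n$ and $t=n+\tau$:
>    - Output $f_t=\tilde f_n+h_*+\sum_I\omega_I(\tau)h_I$.
>    - Observe the pair and record $X_\tau=\delta_{x'_t}-f_t\hat\mu_t+\sum_I\omega_I(\tau)Y_I/|I|-(X_*-Y_*)/m_*$.
>    - For each dyadic $I=(a,a+2^j]$ with $a+3\cdot2^j=\tau$, set $X_I=\sum_{\tau'\in I}X_{\tau'}$ and $(h_I,Y_I)=\mathrm{Fit}(X_I,\theta_j;z_{t-2^{j+1}+1},\dots,z_t)$.

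For an RKHS ball, all the minimizations are finite convex quadratic programs with quadratic constraints. The algorithm solves polynomially many of them, so it is considerably more expensive than OLRE.

## 4 Theoretical guarantees

Most analyses of likelihood-ratio estimation bound the distance to a smooth ratio [1, 2, 15, 16]. In the offline setting, estimated weights are known to improve on the true ones [4], and balancing can replace smoothness of the ratio [5]. Offline weights also give quadrature errors below $T^{-1/2}$ [6, 7, 8].

In the online setting, defensive forecasting bounds cumulative residuals over an RKHS ball by $O(\sqrt T)$ [9], and gradient equilibrium studies when averaged gradients vanish [10]. Streaming reweighting has also been proposed for variance reduction in domain adaptation [14]. Online thinning and discrepancy algorithms go below $\sqrt T$ [11, 12, 13], but they compare a stream with its own law, so no unknown ratio appears. We know of no earlier online guarantee at the offline rate for an unknown change of measure and an arbitrary class.

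### 4.1 Guarantees for the estimator

**Assumption 1.** The variables $x_t\sim P$ and $x'_t\sim Q$, $t\ge1$, are independent.

**Assumption 2.** $\mathcal G$ is the absolutely convex hull of a countable family of measurable functions bounded by $1$.

Hulls and bounded pointwise limits do not change $\|\cdot\|$, and such limits do not change $D_m$. The assumption thus covers Hölder balls and balls of a separable RKHS with bounded kernel.

**Assumption 3.** $r\le M$ for some $M\ge1$.

For $\alpha>0$ this always holds with $M=1/\alpha$.

**Assumption 4.** We have $A\le M$, and the radii $\varepsilon_n\in(0,A]$ are nonincreasing. The pilot $\tilde f_n:\mathcal X\to[0,M]$ depends on the first $n/4$ pairs. With probability at least $1-n^{-2}$, it satisfies $|\tilde f_n-r|\le A$ and $\mu((\tilde f_n-r)^2)\le\varepsilon_n^2$.

This assumption imposes no smoothness: it always holds for the *constant pilot* $\tilde f_n=M/2$ with $A=\varepsilon_n=M/2$. Under the source condition of order $\beta$ in [1], the bound stated there allows the clipped OLRE iterate, with $\varepsilon_n=n^{-\beta/(2\beta+1)}$ up to logarithms.

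**Theorem 1 (Accuracy and balance).** *Under Assumptions 1–4, for every $n=2^J\ge4$ and every $t\in(n,2n]$,*

$$
|f_t-\tilde f_n|\le(1+7\delta)A,\qquad \mathbb E\,\mu\big((f_t-\tilde f_n)^2\big)\le(1+7\delta)^2\varepsilon_n^2,
$$

$$
\operatorname{rms}\|S_t-S_n\|\le C\Big(1+\sum_{j=0}^JD_{2^j}(c\theta_j,\varepsilon_n)\Big).
$$

*The constants $C,c>0$ depend only on $M$ and $\delta$.*

Summing over epochs bounds $\Delta_t$. The bound has no approximation term for the ratio, and $r$ need not be related to $\mathcal G$ in any way.

Suppose $\alpha=0$ and $0<a\le r\le b$ with $a<b$. Take $\tilde f_n=(a+b)/2$, $A=\varepsilon_n=(b-a)/2$ and $7\delta A\le a$. The weights then lie in $[0,a+b]$. Without a lower bound on $r$ they may be negative, as they may be for OLRE.

### 4.2 Optimality

Let $\alpha=0$ and $L>1$, and let $\varepsilon$ be the radius of the epoch containing $T>4$. Call a weight $w_t$ *admissible* if

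$$
|w_t-r(x_t)|\le LA\qquad\text{and}\qquad\mathbb E(w_t-r(x_t))^2\le L^2\varepsilon^2 .
$$

When $A=\varepsilon=M$, every weight in $[0,LM]$ is admissible. We use two benchmarks, both of which may know $P$, $Q$ and the horizon.

- $\mathrm{Off}_m$ is the infimum of $\operatorname{rms}\|\sum_{t\le m}(\delta_{x'_t}-w_t\delta_{x_t})\|$ over admissible weights chosen after seeing all $m$ pairs.
- $\mathrm{On}_T$ is the corresponding infimum at time $T$ when $w_t$ depends only on $x_t$, the earlier pairs and independent coins. Here admissibility is required only for $t>T/2$.

**Theorem 2 (The price of assigning weights online).** *Suppose Assumptions 1–4 hold, $\alpha=0$, and $r\ge1/M$. With $C$ depending only on $M,L,\delta$:*

*(a) Algorithm 1 satisfies*

$$
\max_{t\le T}\Delta_t\le C\log^8T\,\Big(\min\big\{\mathrm{On}_T,\ \max_{m\le T}\mathrm{Off}_m\big\}+\frac1\varepsilon\Big).
$$

*(b) The quantities $\mathrm{On}_T+1/\varepsilon$ and $\max_{m\le T}\mathrm{Off}_m+1/\varepsilon$ are within a factor $C\log^8T$ of each other.*

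*(c) If $T\varepsilon^2\ge1$ and some $g\in\mathcal G$ has $\operatorname{Var}_Q(g)=v$, then $\mathrm{On}_T\ge v/(12L\varepsilon)$.*

By (a) and (c), knowing both distributions and the horizon gains only logarithmic factors, as soon as $\mathcal G$ contains a function that is not constant under $Q$. Part (c) also shows that accuracy limits balance. An online estimator that stays close to the true ratio cannot quickly repair recent fluctuations.

## 5 Examples

***Smooth test functions.*** The logarithms disappear when the offline optimum grows polynomially in the following family.

**Theorem 3 (Accuracy–balance trade-off).** *Let $\mathcal G$ be a ball of $C^s([0,1]^d)$ or $H^s([0,1]^d)$, with $s>d/2$. Under Assumptions 1–4, with no further condition on $p,q$,*

$$
\Delta_T\le\begin{cases}C\varepsilon^{-1}(T\varepsilon^2)^{1-s/d},& s<d,\\ C\varepsilon^{-1}\log^4T,& s\ge d.\end{cases}
$$

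*Conversely, suppose $\alpha=0$, $T\varepsilon^2\ge1$, and $p,q$ are bounded above and away from zero. Then both $\mathrm{On}_T$ and $\mathrm{Off}_T$ are at least $c\,\varepsilon^{-1}(T\varepsilon^2)^{1-s/d}$, and $\mathrm{On}_T\ge c/\varepsilon$. The constants do not depend on $T$ or $\varepsilon$.*

For $s<d$, our estimator therefore matches the offline optimum within a constant, at every accuracy that a pilot provides. The constant pilot gives average imbalance $T^{-s/d}$, while the true ratio gives $T^{-1/2}$.

The proof of the upper bound uses only sup-norm entropy, so its second case also covers the Gaussian kernel on the cube. With the constant pilot, the maximum mean discrepancy is $O(T^{-1}\log^4T)$. With a pilot of accuracy $T^{-\beta/(2\beta+1)}$, it is $T^{-(\beta+1)/(2\beta+1)}$ up to logarithms, and the accuracy is preserved.

***Donsker classes.*** The improvement on the true ratio needs no quantitative smoothness of the test functions.

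**Corollary 1.** *Under Assumptions 1–3, if $\mathcal G$ is $\mu$-Donsker, the constant pilot gives $\Delta_T=o(\sqrt T)$. This includes every bounded kernel with a separable RKHS.*

***A logarithm is necessary.*** Theorem 2(b) cannot hold with a constant factor for all classes.

**Proposition 1.** *Let $P=Q$ be uniform on $(0,1]$ and $A=\varepsilon=1$. Let $\mathcal G$ consist of the functions bounded by $1$ that are constant on each interval $(2^{-j},2^{1-j}]$. Then $\sup_m\mathrm{Off}_m<\infty$, while $\mathrm{On}_T\ge c\log T$.*

## 6 Conclusions and further work

An online estimator can balance two streams without learning their ratio, and it can do so while converging to the ratio when a good pilot exists. Up to logarithms, its only handicap is that it must pay the worst offline imbalance over all smaller sample sizes.

Three questions remain open: the exact power of the logarithm in Theorem 2, unbounded ratios at $\alpha=0$, and an implementation with the per-step cost of OLRE.

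## Appendix A. Technical results

We omit $\varepsilon$ from $D_m$ when it is fixed. Facts 1–4 are stated in Appendix B.

### A.1 Convex domination of the noise terms

For random signed measures, write $X\preceq X'$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(X')$ whenever $\Phi\ge0$ is a supremum of countably many maps $\nu\mapsto\nu(g)+c$, with $g$ bounded and measurable. The functionals $\|\cdot\|^2$ and $\Gamma_u^2$ have this form. By Jensen's inequality, every conditional expectation of $X$ is dominated by $X$.

We use the following rules.

- **(R1)** If $X_i\preceq c_iN_m$, then $\sum_ia_iX_i\preceq cN_m$ for real $a_i$ and any $c\ge\sum_i|a_i|c_i$. This follows from convexity and the symmetry of $N_m$. No independence is needed.
- **(R2)** $N_{m'}\preceq\max(1,m'/m)N_m$. For $m'\le m$, average out the extra signs. For $m'>m$, average over subsamples of size $m$. In particular, $D_{m'}(\theta)/m'\le D_m(\theta)/m$ for $m'\ge m$.
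- **(R3)** If $X\preceq cN_m$, then $\operatorname{rms}\Gamma_{\theta m}(X)\le cD_m(\theta/c)$.

**Lemma 1.**

*(a) Let $z_t\sim\mu$ be independent of the past, and let $h_t$ be predictable functions with $|h_t|\le1$. Then $\sum_{t\le m}(h_t(z_t)\delta_{z_t}-h_t\mu)\preceq2N_m$. The same bound holds for $\sum_{t\le m}(h_t\hat\mu_t-h_t\mu)$.*

*(b) Let $w_i$ be a function determined by the empirical measure $\nu_i$, with $|w_i|\le1$. Then $\sum_{i=m+1}^{2m}(w_i(z_i)\delta_{z_i}-w_i\nu_i)\preceq4N_{2m}$.*

*(c) Let $N^Q_m$ be defined like $N_m$, with points drawn from $Q\le M\mu$. Then $\sum_{t\le m}(\delta_{x'_t}-Q)\preceq2N_m^Q$ and $N_m^Q\preceq2\lceil M\rceil N_m$.*

*Proof.* (a) Introduce a fresh iid sequence $z'_t\sim\mu$. The sum is a conditional expectation of $\sum_t(h_t(z_t)\delta_{z_t}-h_t(z'_t)\delta_{z'_t})$.

Draw fair signs $\sigma_t$. Let $(a_t,b_t)$ be $(z_t,z'_t)$ if $\sigma_t=1$ and $(z'_t,z_t)$ otherwise. The last sum equals

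$$
\sum_t\sigma_th_t(a_t)\delta_{a_t}-\sum_t\sigma_th_t(b_t)\delta_{b_t}.
$$

The variables $a_t,b_t,\sigma_t$ are independent of each other and of the past. With fresh coins, draw signs $\sigma'_t$ of conditional mean $h_t(a_t)$. The pairs $(a_t,\sigma_t\sigma'_t)$ are iid, and each consists of a $\mu$-point and an independent fair sign. Averaging out the fresh coins shows that the first sum is dominated by $N_m$. The second sum is treated in the same way, and (R1) concludes.

For $\hat\mu_t$, draw $z_t$ from $\hat\mu_t$ with a fresh coin, apply the bound just proved, and average out these coins.

(b) Generate the sample as follows. Draw iid points $y_1,\dots,y_{2m}$ and give them independent unit exponential lifetimes. Call the first point to die $z_{2m}$, the second $z_{2m-1}$, and so on.

Let $\rho_i$ be the probability that $z_i$ dies before time $1$. For $i>m$,

$$
\rho_i\ge\mathbb P\{\mathrm{Bin}(2m,1-e^{-1})\ge m\}\ge\tfrac12 .
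$$

Condition on the $y_l$. If exactly $i>m$ points are alive just before time $u$ and $y_l$ is one of them, put $b_l(u)=w_i(y_l)/\rho_i$. Otherwise put $b_l(u)=0$. This process is predictable, because $\nu_i$ is the empirical measure of the living points.

Let $\mathsf d_l(u)$ indicate that $y_l$ has died by time $u$, and set

$$
U_l=\int_0^1b_l(u)\,\big(d\mathsf d_l(u)-du\big).
$$

The $U_l$ are terminal values of finite-variation martingales that start at zero, are bounded by $4$, and have no common jumps. By integration by parts, every product of distinct such martingales is a martingale. Hence $\mathbb E\prod_{l\in F}U_l=0$ for every nonempty set $F$.

Draw conditionally independent signs $\sigma_l$ with means $U_l/4$. All their product moments vanish, so they are iid fair signs given the $y_l$. Therefore $\sum_lU_l\delta_{y_l}\preceq4N_{2m}$.

Finally, the ordered death times are independent of the order of death. While $i$ points are alive, deaths occur at rate $i$, so the expected time spent in this state before time $1$ is $\rho_i/i$. Given the points and their order, the conditional expectation of $\sum_lU_l\delta_{y_l}$ is thus exactly the sum in (b).

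(c) The first claim is (a) for the law $Q$, with $h_t=1$.

For the second, draw $\lceil M\rceil m$ signed points from $\mu$ and keep each point $z$ with probability $r(z)/M$. The number $K$ of kept points is binomial with mean at least $m$, so $\mathbb P(K\ge m)\ge1/2$. The kept points can be taken as the first $K$ terms of an iid signed $Q$-sequence independent of $K$. Averaging out the unused signs gives $\mathbb 1\{K\ge m\}N^Q_m\preceq N_{\lceil M\rceil m}$. Now average over $K$ and apply (R1) and (R2). ∎

### A.2 Analysis of one correction

We first show that the sample offers almost all the corrections that the population offers.

**Lemma 2.** *Let $V_m=\sup_g[\psi_\mu(g)-(1+\delta)\psi_{\nu_m}(g)]$. Then $\operatorname{rms}V_m\le CD_m(c)/m$.*

*Proof.* Lagrange duality gives

$$
\psi_\nu(g)=\min_{\lambda\ge0}\big[\lambda\varepsilon^2+\nu(H_\lambda\circ g)\big],\qquad H_\lambda(u)=\max_{|h|\le A}(hu-\lambda h^2).
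$$

The function $H_\lambda$ is nonnegative, $A$-Lipschitz, zero at zero, and nonincreasing in $\lambda$.

Put $b=\delta/8$ and suppose $V_m>\rho>0$. Scaling a witness toward zero gives $g\in\mathcal G$ with $\psi_\mu(g)=\rho$ and $\psi_{\nu_m}(g)\le(1-4b)\rho$. The optimal $\lambda$ for $\nu_m$ satisfies $\lambda\varepsilon^2\le\rho$. Round it up to a multiple of $b\rho/\varepsilon^2$, which leaves at most $2/b$ possible values. For the rounded value,

$$
\lambda\varepsilon^2+\nu_m(H_\lambda\circ g)\le(1-3b)\rho,\qquad \lambda\varepsilon^2+\mu(H_\lambda\circ g)\ge\rho .
$$

Consequently

$$
Z_\lambda:=\sup_g\big[(\mu-\nu_m)(H_\lambda\circ g)-b\psi_\mu(g)\big]\ge2b\rho .
$$

Let $Z=\sup_g[2AN_m(g)/m-b\psi_\mu(g)]$. Symmetrization and Fact 1 give $\mathbb E(Z_\lambda-b\rho)_+\le\mathbb E(Z-b\rho)_+$ for each $\lambda$. By a union bound and Markov's inequality,

$$
\mathbb P(V_m>\rho)\le\frac{2}{b^2\rho}\,\mathbb E(Z-b\rho)_+ .
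$$

Integrating against $2\rho\,d\rho$ yields $\mathbb EV_m^2\le2b^{-3}\mathbb EZ^2$. Finally, $\operatorname{rms}Z\le(2M/m)D_m(b/(2M))$. ∎

**Lemma 3.** *Let $X$ be independent of $z_1,\dots,z_{2m}$, let $\theta\le2$, and let $(h,Y)=\mathrm{Fit}(X,\theta;z_1,\dots,z_{2m})$. Then:*

*(i) $|h|\le(1+\delta)\theta A$ and $\mathbb E\mu(h^2)\le(1+\delta)^2\theta^2\varepsilon^2$.*

*(ii) $\operatorname{rms}\|X-Y\|\le\operatorname{rms}\Gamma_{\theta m}(X)+CD_m(c)$.*

*(iii) $Y-mh\mu\preceq20\,\theta M N_m$.*

*Proof.* Condition on $X$ and write $w_i=w[\nu_i]$, so that $h_i(z_i)=w_i(z_i)$.

(i) The uniform bound holds by construction. Independence and then exchangeability give

$$
\mathbb E\mu(h_i^2)=\mathbb Ew_i(z_i)^2=\mathbb E\nu_i(w_i^2)\le(1+\delta)^2\theta^2\varepsilon^2 .
$$

Convexity transfers this bound to $h$.

(ii) By (1), $\|X/m-w_i\nu_i\|\le\Gamma_{\theta m}(X)/m+\theta V_i$. Sum over $i$, and apply Lemma 2 and (R2).

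(iii) We have the decomposition

$$
Y-mh\mu=\sum_i\big(w_i\nu_i-w_i(z_i)\delta_{z_i}\big)+\sum_i\big(h_i(z_i)\delta_{z_i}-h_i\mu\big).
$$

All the functions are bounded by $2\theta M$. Apply Lemma 1(b) to the first sum and Lemma 1(a) to the second. Then use (R1) and $N_{2m}\preceq2N_m$. ∎

### A.3 Proof of Theorem 1

Fix an epoch.

***The schedule.*** Put

$$
\pi_I(\tau)=\frac{|W(I)\cap(0,\tau]|}{|I|},\qquad b_I(\tau)=\frac1{|I|}\sum_{\tau'\le\tau}\omega_I(\tau')=\pi_I(\tau)-\pi_{I^+}(\tau).
$$

For $I=(a,a+m]$ we have $|b_I(\tau)|\le1$, and $b_I(\tau)=0$ unless $a+3m<\tau<a+8m$. Also, each time lies in at most one window of each length. Hence, at every level $j$,

$$
\sum_{|I|=2^j}|\omega_I(\tau)|\le2,\qquad\sum_{|I|=2^j}|b_I(\tau)|\le5.\tag{2}
$$

***Accuracy.*** Apply Lemma 3(i), the first inequality of (2), and Minkowski's inequality. Both bounds on $f_t-\tilde f_n$ follow, with the factor

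$$
(1+\delta)\Big(1+\delta+2\sum_j\theta_j\Big)\le1+7\delta .
$$

In particular $|f_t|\le9M$.

***The recorded measures contain only noise.*** Define

$$
\xi_\tau=(\delta_{x'_t}-Q)-(f_t\hat\mu_t-f_t\mu),\qquad \xi_*=X_*-m_*(r-\tilde f_n)\mu,
$$

$$
R_I=Y_I-|I|h_I\mu,\qquad R_*=Y_*-m_*h_*\mu .
$$

Substitute $Q=r\mu$ and the definition of $f_t$ into $X_\tau$. This gives

$$
X_\tau=\xi_\tau+\sum_I\omega_I(\tau)\frac{R_I}{|I|}+\frac{R_*-\xi_*}{m_*}.
$$

For a dyadic interval $I=(a,a+m]$, it follows that

$$
X_I=\sum_{\tau\in I}\xi_\tau+\sum_{I'}\big[b_{I'}(a+m)-b_{I'}(a)\big]R_{I'}+\frac m{m_*}(R_*-\xi_*).\tag{3}
$$

The first term is dominated by $CN_m$, by Lemma 1(a,c). The same lemma and Lemma 3(iii) give $R_*-\xi_*\preceq CN_{m_*}$. Since $m\le4m_*$, rule (R2) shows that the third term is also dominated by $CN_m$.

Every call to Fit uses observations that arrive after its input is determined, so Lemma 3 applies to each call. For $|I'|=2^l$, part (iii) and (R2) give

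$$
R_{I'}\preceq C\theta_l\max(1,2^l/m)\,N_m .
$$

By (2), the absolute values of the level-$l$ coefficients in (3) sum to at most $\min(10,\,2m/2^l)$. Level $l$ is therefore dominated by $C\theta_lN_m$. Summing over levels with (R1) yields

$$
X_I\preceq CN_{|I|}.
$$

Lemma 3(ii) and (R3) now give

$$
\operatorname{rms}\|X_I-Y_I\|\le CD_{2^j}(c\theta_j)\qquad\text{for }|I|=2^j.\tag{4}
$$

***The initial correction.*** By (1),

$$
\Gamma_{(1+\delta)m_*}(X_*)\le\Gamma_{\delta m_*}(\xi_*)+\Gamma_{m_*}\big(m_*(r-\tilde f_n)\mu\big).
$$

The last term vanishes on the event in Assumption 4 and is always at most $Mm_*$. Its rms is thus at most $M$. Since $\xi_*\preceq CN_{m_*}$, Lemma 3(ii) gives

$$
\operatorname{rms}\|X_*-Y_*\|\le C\big(1+D_{m_*}(c)\big).\tag{5}
$$

***Telescoping.*** Fix $\tau'$ and sum $b_I(\tau)$ over the dyadic intervals containing $\tau'$. The sum telescopes to $\mathbb 1\{\tau'\le\tau-3\}$. Hence $\sum_Ib_I(\tau)X_I=\sum_{\tau'\le\tau-3}X_{\tau'}$.

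Summing the definition of $X_{\tau'}$ over $\tau'\le\tau$ now gives

$$
S_{n+\tau}-S_n=\sum_Ib_I(\tau)(X_I-Y_I)+\sum_{\tau-3<\tau'\le\tau}X_{\tau'}+\frac\tau{m_*}(X_*-Y_*).
$$

Bound the first term by (2) and (4), and the last by (5). The middle term has bounded rms because $X_{\tau'}\preceq CN_1$. ∎

### A.4 Proof of Theorem 2

Here $\mu=P$. The next lemma shows that any balanced weights, online or offline, provide a correction of the noise in the target sample.

**Lemma 4.** *Let weights $w_1,\dots,w_T$ have rms imbalance $\Delta<\infty$, and let the last $m$ of them be admissible. Suppose that the weights are online or that $m=T$. Then there is a random function $u$ with $|u|\le2LA$ and $\mathbb EP(u^2)\le L^2\varepsilon^2$ such that*

$$
\operatorname{rms}\Big\|\sum_{t>T-m}(\delta_{x'_t}-Q)-m\,uP\Big\|\le2\Delta .
$$

*Proof.* Let $\mathcal F$ be generated by the last $m$ target points. For $t>T-m$, put $v_t(x)=\mathbb E[w_t\mid\mathcal F,x_t=x]$. Since $x_t$ is independent of $\mathcal F$, we have $\mathbb E[w_t\delta_{x_t}\mid\mathcal F]=v_tP$.

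The first $T-m$ terms of $S_T$ are independent of $\mathcal F$. So the displayed measure equals $\mathbb E[S_T\mid\mathcal F]-\mathbb ES_T$ if we take $u=\frac1m\sum_t(v_t-\mathbb Ev_t)$. Jensen's inequality gives all three bounds. ∎

***Part (a).*** Let $B=\min\{\mathrm{On}_T,\max_{m\le T}\mathrm{Off}_m\}+1/\varepsilon$, so that $B\ge1/M$. We claim that, for dyadic $m'\le T$ and $\theta\le1$,

$$
D_{m'}(\theta)\le C\theta^{-2}B\log^4T.\tag{6}
$$

This implies (a). Indeed, summing Theorem 1 over epochs gives $O(\log^2T)$ terms, each with $\theta\ge c/\log T$ and radius at least $\varepsilon$.

*Step 1: a correction with a large budget.* Fix $m\le T/2$ and define the seminorm

$$
\|\nu\|_\star=\sup_g\frac{\nu(g)}{B+m\psi_\mu(g)} .
$$

Apply Lemma 4 to weights whose rms imbalance is at most $B$. The resulting $u$ lies in $\lambda\mathcal A(\mu)$ for $\lambda=2L+P(u^2)^{1/2}/\varepsilon$, and $\mathbb E\lambda\le3L$. Therefore

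$$
\mathbb E\Big\|\sum_{t\le m}(\delta_{x'_t}-Q)\Big\|_\star\le2+3L .
$$

Inserting fair signs at most doubles this expectation. Moreover,

$$
Q(g)^2\le M\mu(|g|)\le MB\psi_\mu(g),
$$

so $\sqrt m\,\|Q\|_\star\le\sqrt M$. It follows that $\mathbb E\|N^Q_m\|_\star\le C$.

Since $P\le MQ$, Lemma 1(c) with the two laws exchanged gives $\mathbb E\|N_m\|_\star\le C$. Each summand has seminorm at most $1/B\le M$. By Fact 2, $\|N_m\|_\star\le\Lambda:=C\log T$ with probability at least $1-T^{-3}$. On this event, (1) provides $u\in\Lambda\mathcal A(\mu)$ with $\|N_m-mu\mu\|\le\Lambda B$.

*Step 2: averaging reduces the budget.* Let $k\ge2$ be a power of two of order $\Lambda^2\theta^{-2}\log T$, large enough that $2e^{-k\theta^2/(2\Lambda^2)}\le T^{-4}$. If $m'\le k$, then (6) follows from $D_{m'}\le m'$.

Otherwise write $m'=km$. In law, $N_{m'}=\sum_{i\le k}\sigma_iN^{(i)}$, where the $N^{(i)}$ are independent copies of $N_m$. With probability at least $1-T^{-2}$, Step 1 provides a function $u_i$ for every copy.

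Condition on such copies and let $\bar u=\frac1k\sum_i\sigma_iu_i$. Then $\|N_{m'}-m'\bar u\mu\|\le k\Lambda B$. By Fact 3, applied in $L^2(\mu)$ and in $\mathbb R$,

$$
\mathbb P\{\mu(\bar u^2)>\theta^2\varepsilon^2\}\le T^{-4},\qquad \mathbb P\{|\bar u(z)|>\theta A\}\le T^{-4}\quad\text{for every }z.
$$

Outside the first event, clipping $\bar u$ at $\pm\theta A$ gives an element of $\theta\mathcal A(\mu)$. Clipping changes $m'\bar u\mu$ by at most $T\Lambda A\,T^{-2}\le C$ in rms. On the exceptional events, use $\Gamma_{\theta m'}(N_{m'})\le T$. We obtain $D_{m'}(\theta)\le k\Lambda B+C$, which is (6).

***Part (b).*** Run Algorithm 1 with constant radius $\varepsilon$ and $1+7\delta\le L$, using $r$ as the pilot and as the first four functions. All its weights are admissible. Hence $\mathrm{On}_T\le\Delta_T$ and $\mathrm{Off}_m\le\Delta_m$. Part (a) gives both comparisons.

***Part (c).*** Put $x=v/(4L^2\varepsilon^2)$, so that $x\le T/4$. If $x\ge1$, test Lemma 4 on $g$ with $m=\lfloor x\rfloor$. This gives

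$$
2\Delta\ge\sqrt{mv}-mL\varepsilon\ge\tfrac12\sqrt{mv},
$$

and therefore $\Delta\ge v/(12L\varepsilon)$.

If $x<1$, note that $g(x'_T)$ is independent of the other terms of $S_T(g)$. Thus $\Delta\ge\sqrt v\ge v/(2L\varepsilon)$. ∎

### A.5 Proofs for the examples

**Lemma 5.** *Suppose that, for every $\gamma\le1$, $\mathcal G$ has a sup-norm $\gamma$-net of size at most $\exp(C\gamma^{-\kappa})$, where $0<\kappa<2$. Let $\eta=\theta\varepsilon\le2/3$. Then*

$$
D_m(\theta,\varepsilon)\le\begin{cases}C\eta^{-1}(m\eta^2)^{1-1/\kappa},&\kappa>1,\\ C\eta^{-1}\log(2m),&\kappa\le1.\end{cases}
$$

*Proof.* If $m\eta^2\le1$, Dudley's bound $D_m\le C\sqrt m$ suffices. Assume $m\eta^2>1$.

*Step 1: an empirical offset.* Put $Z(a)=\sup_g[N_m(g)-a\sum_i|g(z_i)|]$. Since $\psi_\mu(g)\ge\varepsilon\mu(|g|)$,

$$
\Gamma_{\theta m}(N_m)\le Z(\eta/2)+\frac\eta2\sup_g\Big[\sum_i|g(z_i)|-2m\mu(|g|)\Big].
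$$

In the last supremum, introduce an independent sample and use the identity $a-2b=\frac32(a-b)-\frac12(a+b)$. Symmetrization and Fact 1 bound its rms by $3\operatorname{rms}Z(1/3)$. Hence $D_m\le2\operatorname{rms}Z(\eta/2)$.

*Step 2: slicing.* Condition on the points. Let $\gamma_j=2^{-j}$, and choose $j_*$ with $\gamma_{j_*}^{-\kappa}\asymp m\eta^2$. Each $g$ is the sum of its truncation at $\pm\gamma_{j_*}$ and the slices

$$
\chi_j(g)=\operatorname{sign}(g)\min\{(|g|-\gamma_j)_+,\gamma_j\},\qquad1\le j\le j_* .
$$

By Dudley's bound, the truncated class contributes at most $C\sqrt m\,\gamma_{j_*}^{1-\kappa/2}\le C\eta^{-1}\gamma_{j_*}^{1-\kappa}$ in rms.

*Step 3: chaining each slice.* Let $g_l$ be a nearest point to $g$ in the $\gamma_l$-net. Write $\chi_j(g)=\sum_{l>j}e_{jl}$, where $e_{j,j+1}=\chi_j(g_{j+1})$ and $e_{jl}=\chi_j(g_l)-\chi_j(g_{l-1})$ for $l>j+1$. Each link ranges over at most $\exp(C\gamma_l^{-\kappa})$ functions, and

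$$
|e_{jl}|\le3\gamma_l\,\mathbb 1\{|g|\ge\gamma_j/2\}.
$$

Fix $\kappa'\in(\kappa,2)$ and put $a_{jl}=c\eta\gamma_j^{-1}2^{(l-j)\kappa'}$. For small $c$, we have pointwise

$$
\sum_{j,l}a_{jl}e_{jl}^2\le Cc\eta\sum_j\gamma_j\mathbb 1\{|g|\ge\gamma_j/2\}\le\tfrac\eta2|g| .
$$

For a fixed function $e$, the sub-Gaussian bound gives $\mathbb P\{N_m(e)-a\sum_ie(z_i)^2>x\}\le\exp(-2ax)$. With $a=a_{jl}$, the positive part of the maximum over the links $e_{jl}$ therefore has rms at most $C\gamma_l^{-\kappa}/a_{jl}$. Summing over $l$ gives $C\eta^{-1}\gamma_j^{1-\kappa}$. Summing over $j\le j_*$ finishes the proof. ∎

***Proof of Theorem 3.*** By Fact 4, Lemma 5 applies with $\kappa=d/s$. If $s<d$, an epoch contributes at most

$$
C+C\sum_{j\le J}(\theta_j\varepsilon)^{1-2s/d}2^{j(1-s/d)}\le C\varepsilon^{1-2s/d}2^{J(1-s/d)},
$$

because $\theta_j\ge c(J+1-j)^{-2}$. The sum over epochs is geometric. If $s\ge d$, use $\theta_j\ge c/\log T$. There are $O(\log^2T)$ terms, each at most $C\varepsilon^{-1}\log^2T$.

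For the lower bound, divide the cube into $k$ congruent cubes. Let $\phi_i$ be the rescaling to the $i$-th cube of a fixed nonzero smooth bump with values in $[0,1]$. All the functions $ck^{-s/d}\sum_i\pm\phi_i$ belong to $\mathcal G$. Hence

$$
\|\nu\|\ge ck^{-s/d}\sum_i|\nu(\phi_i)| .
$$

Use Lemma 4 with $m=T$ in the offline case and $m=\lfloor T/2\rfloor$ in the online case. Suppose $k\le m$ and $k$ exceeds a fixed constant. The sum $\sum_t(\phi_i(x'_t)-Q(\phi_i))$ has variance of order $m/k$ and fourth moment $O((m/k)^2)$. Its mean absolute value is thus at least $c\sqrt{m/k}$. Also $\mathbb E\sum_i|P(u\phi_i)|\le L\varepsilon$. Therefore

$$
2\Delta\ge ck^{-s/d}\big(c\sqrt{mk}-mL\varepsilon\big).
$$

Taking $k$ to be a large constant multiple of $m\varepsilon^2$ proves the bound, provided $k\le m$.

If this choice exceeds $m$, then $\varepsilon$ is bounded below by a constant. In that case take $k$ of order $T$. Each cube contains no source point with probability at least $c$, independently of the target points. The sum of $S_T(\phi_i)$ over these cubes has mean at least $cT$, whatever the weights. Thus $\Delta\ge cT^{1-s/d}$, as required.

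The bound $c/\varepsilon$ is Theorem 2(c), whose proof does not use the lower bound on $r$. ∎

***Proof of Corollary 1.*** For every $a>0$,

$$
D_m(\theta)\le\operatorname{rms}\sup_{\mu(|g|)\le a}N_m(g)+\operatorname{rms}\big(\|N_m\|-\theta\varepsilon am\big)_+ .
$$

Fact 4 then gives $D_m(\theta)=o(\sqrt m)$ for each fixed $\theta$. It also gives $D_m\le C\sqrt m$ uniformly in $\theta$. Since $\theta_{J-i}\ge c(i+1)^{-2}$, dominated convergence in $i$ shows that the bound of Theorem 1 is $o(\sqrt n)$. Summing over epochs concludes. ∎

***Proof of Proposition 1.*** Let $K_j$ and $K'_j$ count the source and target points in the $j$-th interval among $m$ pairs. Offline weights in $[0,2]$ are admissible and achieve imbalance $\sum_j(K'_j-2K_j)_+$. Put $\lambda=m2^{-j}$. The $j$-th term has rms at most $\sqrt{2\lambda}$ if $\lambda\le1$, and at most $Ce^{-c\lambda}$ otherwise, by Chernoff's bound. The sum is bounded uniformly in $m$.

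For an online rule, fix $j$ with $2^j\le T$ and consider the last $2^j$ pairs. With probability at least $c$, none of their source points falls in the $j$-th interval. The number of their target points in it is $0$ or $1$, each with probability at least $c$. The source and target events are independent of each other and of the past. So the absolute imbalance of this interval has mean at least $c$. Summing over $j$ gives $c\log T$. ∎

## Appendix B. Auxiliary results

**Fact 1 (Contraction; [21], proof of Theorem 4.12).** Let $\mathcal T\subset\mathbb R^{1+m}$ be bounded, let $H$ be $1$-Lipschitz with $H(0)=0$, and let $\varphi$ be convex and nondecreasing. Then

$$
\mathbb E\varphi\Big(\sup_{t\in\mathcal T}\big[t_0+\textstyle\sum_i\sigma_iH(t_i)\big]\Big)\le\mathbb E\varphi\Big(\sup_{t\in\mathcal T}\big[t_0+\textstyle\sum_i\sigma_it_i\big]\Big).
$$

**Fact 2 (Hoffmann-Jørgensen; see [21], Chapter 6).** Let $\xi_i$ be independent symmetric vectors of seminorm at most $M$, with $\mathbb E\|\sum_i\xi_i\|\le C_0$. Then, for every integer $\ell\ge1$,

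$$
\mathbb P\Big\{\big\|\textstyle\sum_i\xi_i\big\|>\ell(4C_0+M)\Big\}\le2^{-\ell}.
$$

Indeed, by Lévy's inequality the partial sums exceed $4C_0$ with probability at most $1/2$. One then restarts at each crossing.

**Fact 3 (Hoeffding's inequality in Hilbert spaces [22]).** For fixed vectors $u_i$ and independent fair signs $\sigma_i$,

$$
\mathbb P\Big\{\big\|\textstyle\sum_i\sigma_iu_i\big\|>x\Big\}\le2\exp\Big(-\frac{x^2}{2\sum_i\|u_i\|^2}\Big).
$$

**Fact 4 (Entropy and equicontinuity).** For $s>d/2$, balls of $C^s([0,1]^d)$ and $H^s([0,1]^d)$ have sup-norm entropy $O(\gamma^{-d/s})$ ([23], Theorem 2.7.1; [24]). For a uniformly bounded $\mu$-Donsker class, every moment of $\|N_m\|/\sqrt m$ is bounded in $m$, and

$$
\lim_{a\downarrow0}\ \limsup_{m\to\infty}\ m^{-1/2}\operatorname{rms}\sup_{\mu(|g|)\le a}|N_m(g)|=0
$$

([23], Section 2.3, together with Theorem 2.14.5).
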